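# Tight Query Complexity of Linear and Nonlinear Projection Based Gradient Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Boundary blackbox attacks estimate a gradient by passing random latent vectors through a *projection*, querying the resulting probes, and summing the probes with their labels as signs. We determine, up to constant factors, how many queries this estimator needs with the best linear projection and with the best arbitrary projection. The result holds for gradients with any prescribed decay along a chain of subspaces. Suppose the gradient has norm at most $(n/d)^\alpha$ outside its first $d$ coordinates, for all $d\ge n$. To reach cosine similarity $1-\varepsilon^2$, linear projections need $\Theta(n\varepsilon^{-2-1/\alpha})$ queries. For $\alpha<1/3$, an explicit nonlinear projection needs only $\Theta(n\varepsilon^{-1/\alpha})$, which is optimal even among adaptive algorithms. At $\alpha=1/3$ there is a phase transition, and beyond it the best projection needs $\Theta(n\varepsilon^{-2-1/(3\alpha)})$ queries. The lower bound covers every measurable projection, and hence every generative model.

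## 1 Introduction

A boundary blackbox attack sees only labels, and it spends most of its queries estimating the normal of the decision boundary. A projection reduces this cost by concentrating the queries where the gradient is expected to lie. QEBA (Li et al., 2020) uses a linear projection, and NonLinear-BA (Li et al., 2021) replaces it with a generative model.

The theory behind this replacement is an existence result (Li et al., 2021, Theorem 2): some nonlinear projection has a larger *lower bound* on cosine similarity than its linearization. The gain enters through a curvature term, so it vanishes on a flat boundary and in the limit of small steps. That paper leaves open how to find a better nonlinear projection efficiently and with a guarantee. We ask two questions: *Can a nonlinear projection lower the order of the query complexity? How far can the best projection lower it?*

We answer both for gradients that are approximated increasingly well by a chain of subspaces, such as images of growing resolution or leading principal components. Table 1 gives the answer under power-law decay.

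| | $\alpha<1/3$ | $\alpha=1/3$ | $\alpha>1/3$ |
|---|---|---|---|
| Best linear projection | $n\varepsilon^{-2-1/\alpha}$ | $n\varepsilon^{-5}$ | $n\varepsilon^{-2-1/\alpha}$ |
| Best nonlinear projection | $n\varepsilon^{-1/\alpha}$ | $n\varepsilon^{-3}\log^{5/2}(1/\varepsilon)$ | $n\varepsilon^{-2-1/(3\alpha)}$ |
| Lower bound for any algorithm | $n\varepsilon^{-1/\alpha}$ | $n\varepsilon^{-3}$ | $n\varepsilon^{-1/\alpha}$ |

Table 1: Queries needed for expected cosine similarity $1-\varepsilon^2$. The first two rows are tight up to factors depending only on $\alpha$.

**Contributions:** (1) We determine the query complexity of the best linear projection. (2) We construct a nonlinear projection in closed form that needs polynomially fewer queries. (3) We prove a matching lower bound for all projections and all decay profiles, with no smoothness or moment assumption. (4) We show that the saving of $\varepsilon^{-2}$ in Table 1 is the largest possible on any set of gradients.

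**Related Work:** The estimator was introduced to boundary attacks in HSJA (Chen et al., 2020). The closest work besides Li et al. (2021) is PSBA (Zhang et al., 2021), which bounds the cosine similarity through the Jacobian of the projection and proves that an optimal single scale exists. Our results show that sampling linearly at any single scale is polynomially suboptimal. To our knowledge, neither a polynomial separation from all linear projections nor a tight lower bound over all nonlinear ones has appeared before. With real-valued queries and unit probes, Cheng et al. (2019) show that their loss depends on the probe distribution only through its second moment.

For unstructured gradients in $\mathbb R^m$ and unrestricted decoders, about $m\log(1/\varepsilon)$ adaptive comparisons are necessary and sufficient (Tao et al., 2024; Scheinberg and Xiong, 2026). One round of signs costs $\Theta(m/\varepsilon)$ (Pan et al., 2026). The last row of Table 1 is a standard counting argument (Kulkarni et al., 1993).

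In one-bit compressed sensing, the estimator is known as back-projection (Plan et al., 2017), and Ai et al. (2014) study the bias caused by non-Gaussian measurements. Our construction borrows two ideas. Its telescoping sum and its random allocation of samples to levels come from multilevel Monte Carlo (Giles, 2008; Rhee and Glynn, 2015). The coarse part of each probe acts like the random threshold that Knudson et al. (2016) use to recover norms from signs. Our lower bound is similar in spirit to the saturation of positive operators in approximation theory (Korovkin, 1960).

## 2 Problem Definition

In this section we define the estimator, the classes of gradients, and the error measure.

**Projection-Based Gradient Estimation.** Let $S:\mathbb R^m\to\mathbb R$ be the difference function of the target model. Let $x_0$ be a boundary-image, so that $S(x_0)=0$, and let $g=\nabla S(x_0)/\|\nabla S(x_0)\|$. A *projection* is any measurable map $\mathbf f:\mathbb R^N\to\mathbb R^m$ together with a latent distribution on $\mathbb R^N$, where $N$ is arbitrary. From i.i.d. latent vectors $v_1,\dots,v_B$ we form the *probes* $u_b=\mathbf f(v_b)$ and the estimate

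$$\tilde g=\sum_{b=1}^B \operatorname{sgn}\big(S(x_0+\delta u_b)\big)\,u_b. \tag{1}$$

Up to the factor $1/B$, this is the estimator of NonLinear-BA and PSBA. We set $\operatorname{sgn}(0)=1$ and $\cos\langle 0,g\rangle=0$.

A projection is *linear* if $\mathbf f(v)=\mathbf Wv$ and the latent vectors are standard Gaussian or uniform on the sphere. Linear projections get two extra freedoms. The matrix $\mathbf W$ may be drawn at random once per estimate. The latent vectors may also form a uniformly random orthonormal system with $B\le N$, as in the analysis of Li et al. (2021).

**Definition 1 (Gradient Class).** Let $U_1\subseteq U_2\subseteq\cdots$ be subspaces of $\mathbb R^m$ with dimensions $6\le n_1\le n_2\le\cdots$. Their gradient class is

$$\mathcal G=\{g:\ \|g\|=1,\ \operatorname{dist}(g,U_j)\le 2^{-j}\text{ for all }j\ge1\}.$$

**Definition 2 (Estimation Error).** The error of a projection on $\mathcal G$ is

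$$\mathrm{Err}_B(\mathbf f)=\sup_{g\in\mathcal G}\big(1-\mathbb E\cos\langle\tilde g,g\rangle\big),$$

evaluated on the flat boundary $S(x)=\langle g,x-x_0\rangle$.

Lower bounds for flat boundaries apply to any larger class of models. Our upper bound also allows curvature.

**Notation.** Let $\Pi_j$ be the orthogonal projector onto $U_j$, with $\Pi_0=0$. We write $z^\perp$ for the component of $z$ orthogonal to the gradient under discussion. The letters $c,C$ denote positive absolute constants that may change between lines.

## 3 MultiLevel-GE: Multilevel Projection-Based Gradient Estimator

In this section we describe the nonlinear projection. Its guarantees are in Section 4.

For a Gaussian probe $u\sim\mathcal N(0,P)$, regression on $\langle g,u\rangle$ gives

$$\mathbb E[\operatorname{sgn}\langle g,u\rangle\,u]=\sqrt{2/\pi}\;Pg/\sqrt{g^{\mathsf T}Pg}. \tag{2}$$

A linear projection therefore faces a conflict. If it amplifies the fine components of the gradient, the estimate is biased. If it does not, the labels say little about those components. We amplify one band at a time, and choose each band with the frequency that gives it the correct size in the sum.

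**Split into Levels.** Fix integers $1\le k\le J$ and positive weights $w_k,\dots,w_J$ with sum $1$. Let $t_j=w_k+\dots+w_j$ and $t_{k-1}=0$. Define

$$P_j=t_j\Pi_j-t_{j-1}\Pi_{j-1}=w_j\Pi_j+t_{j-1}(\Pi_j-\Pi_{j-1}).$$

Then $0\preceq P_j\preceq\Pi_j$ and $\sum_{j=k}^JP_j=\Pi_J$.

**Draw One Level per Query.** The latent vector $(v_0,v)\in\mathbb R\times U_J$ is standard Gaussian. Thresholding $v_0$ selects level $j$ with probability

$$p_j=\sqrt{w_j\operatorname{tr}P_j}\,/\Lambda,\qquad \Lambda=\sum_{j=k}^J\sqrt{w_j\operatorname{tr}P_j},$$

and the projection outputs $\mathbf f(v_0,v)=P_j^{1/2}v/\sqrt{\operatorname{tr}P_j}$. This map is piecewise linear, and its probes have mean squared length $1$ at every level.

**Choose the Weights.** For target accuracy $2^{-J}$, MultiLevel-GE uses (1) with

$$k=\lceil J/3\rceil,\qquad a_j=(8^{-j}n_j)^{2/5},\qquad A=\sum_{j=k}^Ja_j,\qquad w_j\propto\frac{8^{k-j}}{\sqrt{a_j/A}+2^{k-j}}. \tag{3}$$

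It needs only the subspaces and the target accuracy.

## 4 Query Complexity Analysis

We first treat linear projections, then arbitrary ones, and then return to the two questions. All statements hold for every gradient class and every integer $J\ge1$.

### 4.1 Linear Projection

**Theorem 1 (Tight Bound for Linear Projection).** *If $B\ge4^Jn_J$, standard Gaussian sampling in $U_J$ has error at most $C4^{-J}$. If $B\le 4^Jn_J$, every linear projection has error at least $c4^{-J}$.*

*Proof sketch.* Small bias forces $\mathbf W\mathbf W^{\mathsf T}$ to give the directions of $U_J$ at least a constant fraction of the weight it gives $U_1$. Each of these directions then contributes noise of order $1/B$. The full proof is in Appendix B.

**Remark.** Among linear projections, QEBA at the best scale is thus optimal up to constants.

### 4.2 Nonlinear Projection

**Definition 3 (Multilevel Complexity).**

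$$\Phi_J=8^J\Bigg(\sum_{j=\lceil J/3\rceil}^{J}\big(8^{-j}n_j\big)^{2/5}\Bigg)^{5/2}.$$

**Theorem 2 (Bound for MultiLevel-GE).** *Let $\nabla S$ be $\beta_S$-Lipschitz, let $g\in\mathcal G$, and put $\omega=\delta\beta_S/(2\|\nabla S(x_0)\|)$. If $B\ge\Phi_J$, MultiLevel-GE satisfies*

$$1-\mathbb E\cos\langle\tilde g,g\rangle\le C\big(4^{-J}+\omega^2n_J^2\big).$$

*In particular, $\mathrm{Err}_B(\mathbf f)\le C4^{-J}$.*

*Proof sketch.* By (2), the level means telescope to a multiple of $\Pi_Jg$, except that level $j$ leaves a bias of order $8^{-j}/w_j$. The variance is at most $(\sum_j\sqrt{w_jn_j})^2/B$. The weights (3) balance the two. The full proof is in Appendix A.

**Remark.** The curvature term has the same form as in the HSJA bound, with $n_J$ in place of $m$. The jumps of $\mathbf f$ are inessential: smoothing them on a latent set of probability $4^{-J}/B$ changes the error by at most $2\cdot4^{-J}$.

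Our main result is that no projection does better.

**Theorem 3 (Lower Bound for Every Projection).** *If $B\le\Phi_J$, every projection $\mathbf f$ has $\mathrm{Err}_B(\mathbf f)\ge c4^{-J}$.*

*Proof sketch.* Write a gradient as a coarse part $x$ plus a fine part $y$. For an accurate estimator, halving $y$ must halve the mean response along $y$, up to a small error. We show that, averaged over $x$ and $y$, every probe departs from this proportionality in the same direction. Departures therefore cannot cancel, and most of the response must come from probes whose labels barely depend on $y$. Such probes are noisy. The full proof is in Appendix C.

**Remark.** A fine part of norm $r$ changes the normalization of the gradient by order $r^2$, and so changes the correct response by order $r^3$. This cubic term explains both $8^{-j}$ and the cutoff $J/3$ in $\Phi_J$.

### 4.3 Comparison of Linear and Nonlinear Projections

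**Can a nonlinear projection lower the order of the query complexity?**

It can, for every power law.

**Corollary 1 (Query Complexity).** *Let $\alpha>0$, $n\ge6$, $\varepsilon\le c$ and $m\ge n\varepsilon^{-1/\alpha}$. Consider the unit vectors with $\|(g_{d+1},\dots,g_m)\|\le(n/d)^\alpha$ for all $n\le d<m$. The least number of queries that gives error at most $\varepsilon^2$ on this set is as in Table 1.*

The saving is $\Theta(\varepsilon^{-2})$ for $\alpha<1/3$ and $\Theta(\varepsilon^{-2/(3\alpha)})$ for $\alpha>1/3$.

**How far can the best projection lower it?**

Theorems 2 and 3 answer this for every gradient class. For $\alpha<1/3$, the nonadaptive sum (1) matches the best adaptive algorithm. For $\alpha\ge1/3$, no projection reaches the counting bound, however it is trained. The next statement covers arbitrary sets of gradients, including curved manifolds.

**Proposition 1 (Largest Possible Saving).** *Suppose a projection has error at most $\varepsilon^2\le1/16$ with $B$ queries on some set of unit vectors. Then a linear projection has error at most $C\varepsilon^2$ on that set with $\lceil B/\varepsilon^2\rceil$ queries.*

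Corollary 1 and Proposition 1 are proved in Appendix D.

## 5 Conclusion

Reaching accuracy of order $2^{-J}$ takes $4^Jn_J$ queries with the best linear projection and $\Phi_J$ queries with the best nonlinear one. The gap is polynomial under power-law decay, and an explicit mixture of scales attains it. These results concern accurate estimation at one boundary-image. We have not optimized constants or run attack experiments. Theorem 3 relies on independent probes and on the form of (1), and the corresponding rate for dependent probes remains open.

## A Proof of the Bound for MultiLevel-GE

**Lemma 1.** *Let $S$, $g$ and $\omega$ be as in Theorem 2. For any $B$, any $1\le k\le J$ and any weights, the projection of Section 3 satisfies*

$$1-\mathbb E\cos\langle\tilde g,g\rangle\le C\Bigg(4^{-J}+\sum_{j=k}^J\frac{64^{-j}}{w_j^2}+\frac1B\Big(\sum_{j=k}^J\sqrt{w_jn_j}\Big)^2+\omega^2n_J^2\Bigg).$$

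**Remark.** The lemma does not use $n_1\ge6$. For $k=J$ the projection is Gaussian sampling in $U_J$, and the bound on a flat boundary is $C(4^{-J}+n_J/B)$.

*Proof.* **(I.) Mean on a flat boundary.** Put $g^{(j)}=(\Pi_j-\Pi_{j-1})g$, so that $\|g^{(j)}\|\le2^{1-j}$. Let $q_j=g^{\mathsf T}P_jg$ and $\lambda_j=\sqrt{w_j/q_j}$. The ratio

$$q_j/w_j=\|\Pi_jg\|^2+(t_{j-1}/w_j)\|g^{(j)}\|^2$$

is at least $3/4$ and differs from $1$ by at most $4^{1-j}/w_j$. Since $z\mapsto z^{-1/2}$ is $1$-Lipschitz on $[3/4,\infty)$, we have $|\lambda_j-1|\le4^{1-j}/w_j$.

By (2), $\Lambda\,\mathbb E[\operatorname{sgn}\langle g,u\rangle u]=\sqrt{2/\pi}\,\mu$, where

$$\mu=\sum_j\lambda_jP_jg=\Pi_Jg+\sum_j(\lambda_j-1)w_j\Pi_jg+\sum_j(\lambda_j-1)t_{j-1}g^{(j)}.$$

We have $\|(\Pi_jg)^\perp\|\le2^{-j}$, and the $g^{(j)}$ are orthogonal. Hence

$$\|\mu^\perp\|\le2^{-J}+4\sum_{j\ge k}8^{-j}+8\Big(\sum_j64^{-j}/w_j^2\Big)^{1/2}.$$

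The middle term is at most the last because $w_k\le1$. Moreover $\langle\mu,g\rangle=\sum_j\sqrt{w_jq_j}\ge\sqrt{3/4}$.

**(II.) Curvature.** By Taylor's theorem, the label of $u$ can differ from $\operatorname{sgn}\langle g,u\rangle$ only on the event $\mathcal E=\{|\langle g,u\rangle|\le\omega\|u\|^2\}$.

At level $j$, write $u=Q^{1/2}v$ with $Q=P_j/\operatorname{tr}P_j$. Let $a$ be the unit vector along $Q^{1/2}g$, and put $z=\langle v,a\rangle$ and $V=\|Q^{1/2}(v-za)\|$. Then $z$ and $V$ are independent, $\mathbb EV^4\le3$, and $\|u\|\le|z|+V$.

Let $\chi=\omega\sqrt{\operatorname{tr}P_j/q_j}$. On $\mathcal E$ we have $|z|\le\chi(|z|+V)^2$. This gives $|z|\le4\chi V^2$ when $|z|\le V$, and $1\le4\chi|z|$ otherwise. Thus

$$\mathbb E[\|u\|\mathbf 1_{\mathcal E}\mid j]\le8\chi\,\mathbb EV^3+8\chi\,\mathbb Ez^2\le C\chi.$$

Curvature therefore moves the mean of $\Lambda\tilde g/B$ by at most $C\omega\sum_j\lambda_j\operatorname{tr}P_j\le C\omega n_J$.

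**(III.) Cosine similarity.** Let $\bar g=\Lambda\tilde g/B$ and $h=\sqrt{2/\pi}\langle\mu,g\rangle\ge c$. Since $\mathbb E\|u\|^2=1$,

$$\mathbb E\|\bar g-hg\|^2\le(\|\mu^\perp\|+C\omega n_J)^2+\Lambda^2/B.$$

The lemma follows from $1-\cos\langle\bar g,g\rangle\le2\|\bar g-hg\|^2/h^2$ and $\operatorname{tr}P_j\le n_j$. ∎

*Proof of Theorem 2.* Let $b_j=\sqrt{a_j/A}+2^{k-j}$, so that $\sum_jb_j^2\le5$. The weights (3) are $w_j=8^{k-j}/(Kb_j)$, where $K=\sum_j8^{k-j}/b_j\in[1/2,4/3]$. Since $3k\ge J$,

$$\sum_j64^{-j}/w_j^2=K^264^{-k}\sum_jb_j^2\le C4^{-J}.$$

Also $w_jn_j\le2\cdot8^ka_j^2\sqrt A$. Since $3k\le J+2$,

$$\Big(\sum_j\sqrt{w_jn_j}\Big)^2\le2\cdot8^kA^{5/2}\le8\cdot4^{-J}\Phi_J.$$

Now apply Lemma 1. ∎

## B Proof of the Bound for Linear Projection

From here on the boundary is flat. We use two elementary facts. The first is the Paley–Zygmund inequality $\Pr(X\ge\mathbb EX/2)\ge(\mathbb EX)^2/(4\mathbb EX^2)$ for $X\ge0$. The second follows from Markov's inequality and $\tan^2\vartheta\le8(1-\cos\vartheta)$ for $\cos\vartheta\ge1/2$: if $1-\mathbb E\cos\langle Z,g\rangle\le\varepsilon^2\le p/2$, then

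$$\Pr\Big(\|Z^\perp\|\le\varepsilon\sqrt{8/p}\,\langle Z,g\rangle\Big)\ge1-p. \tag{4}$$

**Lemma 2.** *Fix $\mathbf W$ and a unit vector $g$. Let $P=\mathbf W\mathbf W^{\mathsf T}$ and $q=g^{\mathsf T}Pg$. If $1-\mathbb E\cos\langle\tilde g,g\rangle\le\varepsilon^2\le c$, then $q>0$,*

$$\|(Pg)^\perp\|\le C\varepsilon q,\qquad\text{and}\qquad\operatorname{tr}P-q\le C\varepsilon^2Bq.$$

*Proof.* If $q=0$ the cosine similarity is $0$, so $q>0$. Scale the latent vectors so that $\mathbb E\|v_b\|^2=1$, and put $a=\mathbf W^{\mathsf T}g/\sqrt q$. Assume first that $N\ge2$. By rotation invariance,

$$\sum_b\operatorname{sgn}\langle v_b,a\rangle v_b=Ta+R\xi,$$

where $T=\sum_b|\langle v_b,a\rangle|$, $R\ge0$, and $\xi$ is uniform on the unit sphere of $a^\perp$ and independent of $(T,R)$. Hence

$$\frac{\tilde g^\perp}{\langle\tilde g,g\rangle}=\frac{(Pg)^\perp}{q}+\frac{R}{T\sqrt q}\mathbf W\xi. \tag{5}$$

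We claim that $R^2/T^2\ge cN/B$ with probability at least $c$.

- For i.i.d. latent vectors, $\mathbb ER^2\ge B/2$ and $\mathbb ER^4\le3B^2$. So $R^2\ge B/4$ with probability at least $1/48$. Also $T>100B/\sqrt N$ has probability at most $1/100$.
- For orthonormal latent vectors, $T^2+R^2=B\le N$ and $\mathbb ET=c_NB/\sqrt N$, where $c_N=\sqrt N\,\mathbb E|\langle v_1,a\rangle|$. We have $c_2=2\sqrt2/\pi$, $c_3=\sqrt3/2$, and $c_{N+2}<c_N$ (Li et al., 2021, Lemma 4), so $c_N\le0.91$. With probability at least $0.04$ we get $T\le0.95B/\sqrt N$, and then $R^2\ge0.09B$.

Let $\kappa=\operatorname{tr}P-q-\|(Pg)^\perp\|^2/q$. Then $\mathbb E\|\mathbf W\xi\|^2=\kappa/(N-1)$ and $\mathbb E\|\mathbf W\xi\|^4\le3(\mathbb E\|\mathbf W\xi\|^2)^2$. Apply Paley–Zygmund, and use the symmetry $\xi\mapsto-\xi$ to make the cross term nonnegative. With probability at least an absolute constant, the squared norm of (5) is then at least

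$$\|(Pg)^\perp\|^2/q^2+c\kappa/(Bq).$$

For $N=1$ this holds almost surely, with $\kappa=0$. Taking $p$ in (4) below that constant bounds both terms by $C\varepsilon^2$, which gives the lemma. ∎

*Proof of Theorem 1.* The upper bound is the remark after Lemma 1.

For the lower bound, let $r=2^{-J}$ and suppose the error is at most $\varepsilon^2$, where $\varepsilon=c_0r$ and $c_0$ is a small absolute constant. Take an orthonormal basis $x,y_2,\dots,y_{n_J}$ of $U_J$ with $x\in U_1$. The vectors $x$ and $g_i=(x+ry_i)/\sqrt{1+r^2}$ lie in $\mathcal G$. By averaging, some realization of $\mathbf W$ has error at most $4\varepsilon^2$ at $x$ and at half or more of the $g_i$. Fix it, and scale so that $x^{\mathsf T}Px=1$.

Lemma 2 at $x$ gives $|x^{\mathsf T}Py_i|\le C\varepsilon$. Suppose that $y_i^{\mathsf T}Py_i<1/2$ for one of the accurate $g_i$. Then $g_i^{\mathsf T}Pg_i\le2$. Lemma 2 at $g_i$, tested against the orthogonal vector $y_i-rx$, gives

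$$\big|(1-r^2)x^{\mathsf T}Py_i+r(y_i^{\mathsf T}Py_i-1)\big|\le C\varepsilon.$$

This is impossible for small $c_0$. Hence $\operatorname{tr}P-1\ge(n_J-1)/4$. Lemma 2 at $x$ now gives $B\ge cn_J/\varepsilon^2$, which exceeds $4^Jn_J$ for small $c_0$. ∎

## C Proof of the Lower Bound for Every Projection

We first record the counting bound. We then remove heavy tails, prove an inequality for a single probe, and sum it over the levels.

**Lemma 3.** *Suppose an adaptive randomized algorithm makes at most $B$ label queries and has error at most $\varepsilon^2\le1/4$ on $\mathcal G$. Then $B\ge(n_J-1)\log_2(2^{-J-1}/\varepsilon)-1$.*

*Proof.* Fix a unit vector $x\in U_1$. Draw $y$ uniformly from the ball of radius $2^{-J}$ in $U_J\cap x^\perp$, and let $g=\sqrt{1-\|y\|^2}\,x+y\in\mathcal G$. For some value of the random seed, the normalized output is within $2\varepsilon$ of $g$ with probability at least $1/2$. There are at most $2^B$ outputs, and each is this close with probability at most $(2^{J+1}\varepsilon)^{n_J-1}$. ∎

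**The Hard Gradients.** Let $k=\lceil J/3\rceil$, and fix a five-dimensional subspace $H\subset U_1$. Put $F_k=U_k\cap H^\perp$, and $F_j=U_j\cap U_{j-1}^\perp$ for $k<j\le J$. Let $d_j=\dim F_j$, so that $d_k\ge1$. Unless limits are shown, $j$ ranges over the indices in $[k,J]$ with $d_j\ge1$.

Let $\{e_i\}_{i\in I_j}$ be an orthonormal basis of $F_j$. Draw $x$ uniformly from the unit sphere of $H$, and independently draw each $\theta_i$ uniformly from $[-1,1]$. Define

$$r_j=2^{-j}/4,\qquad y_j=d_j^{-1/2}\sum_{i\in I_j}\theta_ie_i,\qquad y=\sum_jr_jy_j,\qquad g_t=\frac{x+ty}{\|x+ty\|}.$$

The $y_j$ are orthogonal and have norm at most $1$. Thus $\|y\|^2\le\rho^2:=\sum_jr_j^2\le4^{-k}/12\le1/48$, and $g_t\in\mathcal G$ for $t\in\{1/2,1\}$.

For $u\in\mathbb R^m$, let $u^H$ and $u^{(j)}$ be its components in $H$ and $F_j$. Put

$$s(u)^2=\sum_j\frac{r_j^2\|u^{(j)}\|^2}{d_j},\qquad\nu(u)^2=\mathbb E_{x,y}\langle u,x+y\rangle^2=\frac{\|u^H\|^2}5+\frac{s(u)^2}3.$$

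Then

$$\mathbb E_{x,y}\langle u,g_t\rangle^2\le\nu(u)^2\le\|u\|^2/5. \tag{6}$$

**Lemma 4.** *There is an absolute constant $B_0$ such that the following holds. Suppose $B\ge B_0$ and $\mathrm{Err}_B(\mathbf f)\le\varepsilon^2\le c$. Then there is a bounded random vector $u$ with*

$$B\,\mathbb E\nu(u)=1,\qquad B\,\mathbb E\|u\|^2\le C\varepsilon^2,\qquad\mathbb E\|Z_t^\perp\|^2\le C\varepsilon^2\quad(t=1/2,\,1).$$

*Here $Z_t=\sum_{b=1}^B\operatorname{sgn}\langle u_b,g_t\rangle u_b$, the $u_b$ are i.i.d. copies of $u$ independent of $(x,y)$, and $\perp$ refers to $g_t$.*

**Remark.** The original probes need not have any finite moment.

*Proof.* **(I.) Conditioning.** Let $\tau$ be a $(1-1/B)$-quantile of $\|\mathbf f(v)\|$. Breaking ties at random, call a probe *light* with probability exactly $1-1/B$ and *heavy* otherwise, so that light probes have norm at most $\tau$ and heavy probes have norm at least $\tau$.

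Let $u,u_1,\dots,u_B$ be independent probes conditioned to be light, and let $u^*$ be an independent probe conditioned to be heavy. Let $Z$ be the estimate from $u_1,\dots,u_B$, and let $Z^*$ be the estimate with $u^*$ in place of $u_1$.

In the original estimator, the events "no probe is heavy" and "exactly one probe is heavy" each have probability at least $1/4$. So $Z$ and $Z^*$ both have error at most $4\varepsilon^2$ at every $g\in\mathcal G$. Fix $p=10^{-3}$. By (4), each of

$$\|Z^\perp\|\le200\varepsilon\langle Z,g\rangle,\qquad\|Z^{*\perp}\|\le200\varepsilon\langle Z^*,g\rangle \tag{7}$$

holds with probability at least $1-p$. Write $M=B\,\mathbb E\nu(u)$ and $\sigma^2=\mathbb E\|u\|^2$.

**(II.) Second moment.** Fix $g\in\mathcal G$. Let $h(g)=\mathbb E\langle Z,g\rangle=B\,\mathbb E|\langle u,g\rangle|$ and $V=\mathbb E\|Z^\perp\|^2$. By (7) and Markov's inequality, $\|Z^\perp\|>200\varepsilon h(g)/p$ has probability at most $2p<1/256$.

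The vector $Z^\perp-\mathbb EZ^\perp$ is a sum of independent centered terms of norm at most $2\tau$. Its fourth moment is therefore at most $3V^2+4\tau^2V$. If $V>\tau^2$, this gives $\mathbb E\|Z^\perp\|^4\le64V^2$, and Paley–Zygmund gives $\Pr(\|Z^\perp\|^2\ge V/2)\ge1/256$. In all cases, then, $V\le\tau^2+C\varepsilon^2h(g)^2$.

Minkowski's inequality and (6) give $\mathbb E\,h(g_t)^2\le M^2$. Averaging over $g_t$ yields

$$\mathbb E\|Z_t^\perp\|^2\le\tau^2+C\varepsilon^2M^2. \tag{8}$$

**(III.) Bounding $\tau$.** Take the random gradient $g=g_1$. With probability at least $3/5-4p>0$, both bounds in (7) hold, together with

$$\langle Z,g\rangle\le M/p,\qquad\|u_1\|\le\sigma/\sqrt p,\qquad\langle u^*,g\rangle^2\le\|u^*\|^2/2.$$

The last of these uses (6). Since $\langle Z^*,g\rangle\le\langle Z,g\rangle+\|u^*\|$, on this event

$$\|u^*\|/\sqrt2\le\|u^{*\perp}\|\le\|Z^{*\perp}\|+\|Z^\perp\|+\|u_1\|\le200\varepsilon\big(2M/p+\|u^*\|\big)+\sigma/\sqrt p.$$

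For small $\varepsilon$ we conclude that $\tau\le\|u^*\|\le C(\varepsilon M+\sigma)$.

**(IV.) Conclusion.** Given $g_t$, the summands of $Z_t^\perp$ are i.i.d., so their pairwise inner products have nonnegative mean. With (6) and (8),

$$\tfrac45B\sigma^2\le B\,\mathbb E\|u^\perp\|^2\le\mathbb E\|Z_t^\perp\|^2\le C(\varepsilon^2M^2+\sigma^2).$$

For $B\ge B_0$, the term $C\sigma^2$ is absorbed on the left. Hence $B\sigma^2$ and $\mathbb E\|Z_t^\perp\|^2$ are at most $C\varepsilon^2M^2$. Finally, $M>0$, since otherwise $\langle Z_1,g_1\rangle=0$ almost surely. Replace $u$ by $u/M$. ∎

For a fixed vector $u$, define its *response* and its *defect* at level $j$ by

$$R_j(u;t)=\mathbb E_{x,y}\big[\operatorname{sgn}\langle u,x+ty\rangle\,\langle u,y_j\rangle\big],\qquad D_j(u)=2R_j(u;\tfrac12)-R_j(u;1).$$

**Lemma 5.** *For every $u\in\mathbb R^m$ and $0<\zeta\le1$, with $0/0=0$,*

$$R_j(u;1)\le2\zeta\,\frac{r_j\|u^{(j)}\|^2}{d_j\,s(u)}+\frac4{3\zeta^2}D_j(u).$$

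**Remark.** A probe with a large response must be long or have a large defect. This is where the dimension of $H$ matters. In dimension three, a coordinate of the sphere is uniformly distributed, and a probe can have a positive response with no defect.

*Proof.* If $s(u)=0$, all terms vanish. Otherwise put $Y=\langle u,y\rangle$. If $u^H=0$, then $R_j(u;t)=\mathbb E[\operatorname{sgn}(Y)\langle u,y_j\rangle]$ for both values of $t$. This is nonnegative by the symmetry of $y_j$ and equals $D_j(u)$, so the claim holds.

By homogeneity we may now assume $\|u^H\|=1$. Then $\langle u,x\rangle$ has density $\frac34(1-z^2)$ on $[-1,1]$. Define

$$G(z)=\mathbb E_x\operatorname{sgn}(\langle u,x\rangle+z),\qquad\Delta(z)=2G(z/2)-G(z).$$

We have $G'(z)=\frac32(1-z^2)_+$. The derivative $\Delta'(z)=G'(z/2)-G'(z)$ is nonnegative everywhere and equals $\frac98z^2$ on $[-1,1]$. Therefore

$$G'(z)\le\tfrac32\mathbf 1\{|z|\le\zeta\}+\frac4{3\zeta^2}\Delta'(z)\qquad\text{for all }z. \tag{9}$$

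For any continuously differentiable $\phi$, integration by parts in each $\theta_i$ gives

$$\mathbb E[\langle u,y_j\rangle\phi(Y)]=\mathbb E[\Gamma_j\phi'(Y)],\qquad\Gamma_j=\frac{r_j}{d_j}\sum_{i\in I_j}\langle u,e_i\rangle^2\,\frac{1-\theta_i^2}2.$$

Thus $R_j(u;1)=\mathbb E[\Gamma_jG'(Y)]$ and $D_j(u)=\mathbb E[\Gamma_j\Delta'(Y)]$, where $0\le\Gamma_j\le r_j\|u^{(j)}\|^2/(2d_j)$.

Every hyperplane section of a unit cube has volume at most $\sqrt2$ (Ball, 1986). The variable $Y$ is a linear form in the $\theta_i$ with coefficient norm $s(u)$, so its density is at most $1/(\sqrt2\,s(u))$. Hence $\Pr(|Y|\le\zeta)\le\sqrt2\,\zeta/s(u)$. Multiply (9) at $z=Y$ by $\Gamma_j$ and take expectations. ∎

*Proof of Theorem 3.* Suppose $\mathrm{Err}_B(\mathbf f)\le\varepsilon^2$, where $\varepsilon=c_02^{-J}$ and $c_0$ is a small absolute constant. We show that $B>\Phi_J$. The constants $c,C$ below do not depend on $c_0$.

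Lemma 3 gives $B\ge B_0$ for small $c_0$. Take $u$ and $Z_t$ from Lemma 4, and put

$$L_t=\sum_b|\langle u_b,x+ty\rangle|,\qquad\kappa_t=\frac{L_t}{1+t^2\|y\|^2},\qquad\eta_j(t)=\mathbb E\langle Z_t^\perp,y_j\rangle.$$

Since $Z_t=\kappa_t(x+ty)+Z_t^\perp$,

$$B\,\mathbb ER_j(u;t)=\mathbb E\langle Z_t,y_j\rangle=t\,r_j\,\mathbb E[\kappa_t\|y_j\|^2]+\eta_j(t). \tag{10}$$

By Bessel's inequality, $\sum_j\eta_j(t)^2\le\mathbb E\|Z_t^\perp\|^2\le C\varepsilon^2$.

**(I.) The response is large.** For fixed $u$, the variable $\langle u,x+y\rangle$ is a sum of independent symmetric terms of kurtosis $15/7$ or $9/5$. Its fourth moment is thus at most $3\nu(u)^4$. Hölder's inequality gives $1/\sqrt3\le\mathbb EL_1\le1$.

The function $\theta_i\mapsto\mathbb E[L_1\mid\theta_i]$ is even and convex, so it is nonnegatively correlated with $\theta_i^2$. Hence $\mathbb E[L_1\|y_j\|^2]\ge\mathbb EL_1/3$. We also have $\kappa_1\ge\frac{48}{49}L_1$ and $\varepsilon\le4c_0r_j$. For small $c_0$, equation (10) gives

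$$B\,\mathbb ER_j(u;1)\ge r_j/6-C\varepsilon\ge r_j/8. \tag{11}$$

**(II.) The defect is small.** The function $t\mapsto\mathbb E[L_t\|y_j\|^2]$ is even and convex. Therefore

$$\mathbb E[(\kappa_{1/2}-\kappa_1)\|y_j\|^2]\le\mathbb E[(L_1-\kappa_1)\|y_j\|^2]\le\rho^2\,\mathbb EL_1\le\rho^2.$$

By (10),

$$B\,\mathbb ED_j(u)\le\gamma_j:=r_j\rho^2+2|\eta_j(\tfrac12)|+|\eta_j(1)|. \tag{12}$$

For small $c_0$ we have $0<\gamma_j/r_j\le1/48+Cc_0\le3/64$. Since $3k\ge J$, we also have $\|\gamma\|_2\le\rho^3+C\varepsilon\le C2^{-J}$.

**(III.) The probes are long.** Apply Lemma 5 with $\zeta^2=64\gamma_j/(3r_j)\le1$, average over $u$, and multiply by $B$. By (12), the defect term is at most $r_j/16$. So (11) gives

$$B\,\mathbb E\,\frac{r_j\|u^{(j)}\|^2}{\sqrt{d_j}\,s(u)}\ge\frac{r_j\sqrt{d_j}}{32\zeta}=c\sqrt{d_jr_j^3/\gamma_j}.$$

By Cauchy–Schwarz, $\sum_jr_j\|u^{(j)}\|^2/\sqrt{d_j}\le s(u)\|u\|$. Summing over $j$ and using Lemma 4, we obtain

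$$CB\varepsilon^2\ge(B\,\mathbb E\|u\|)^2\ge c\Big(\sum_j\sqrt{d_jr_j^3/\gamma_j}\Big)^2\ge\frac c{\|\gamma\|_2}\Big(\sum_j(d_jr_j^3)^{2/5}\Big)^{5/2}. \tag{13}$$

The last step is Hölder's inequality with exponents $5/4$ and $5$.

Finally, $n_j=5+\sum_{l=k}^jd_l\le6\sum_{l=k}^jd_l$. Subadditivity of $z^{2/5}$ and a geometric sum give

$$\sum_{j=k}^J(8^{-j}n_j)^{2/5}\le C\sum_{l=k}^J(8^{-l}d_l)^{2/5}.$$

So the right side of (13) is at least $c4^{-J}\Phi_J$. Hence $B\ge c\,\Phi_J/c_0^2$, which exceeds $\Phi_J$ for small $c_0$. ∎

## D Proof of the Comparison Results

*Proof of Corollary 1.* Let $U_j$ be the span of the first $n_j$ coordinate vectors. The power-law set is contained in the gradient class with $n_j=\min\{m,\lceil n2^{j/\alpha}\rceil\}$. It contains the class with $n_j=\min\{m,\lfloor n2^{(j-1)/\alpha}\rfloor\}$, because $n2^{(j-1)/\alpha}\le d<n2^{j/\alpha}$ implies $n_j\le d$ and $2^{-j}\le(n/d)^\alpha$.

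Apply the upper bounds to the first class and the lower bounds to the second, each with a suitable $2^{-J}\asymp\varepsilon$. In the lower bounds $2^{-J}\ge\varepsilon$, so the cap at $m$ is inactive for $j\le J$. It therefore suffices to evaluate the bounds at $n_j\asymp n2^{j/\alpha}$.

Theorem 1 gives the first row of Table 1. Lemma 3 with $4\varepsilon\le2^{-J}<8\varepsilon$ gives the last row. For the middle row, note that $8^{-j}n_j\asymp n2^{j(1/\alpha-3)}$.

- If $\alpha<1/3$, the last term dominates and $\Phi_J\asymp n2^{J/\alpha}$.
- If $\alpha=1/3$, there are $\Theta(J)$ comparable terms and $\Phi_J\asymp n8^JJ^{5/2}$.
- If $\alpha>1/3$, the first term dominates and $\Phi_J\asymp n4^J2^{J/(3\alpha)}$. ∎

*Proof of Proposition 1.* Let $\Pi$ be the orthogonal projector onto the span of the probes. Its distribution does not depend on $g$. Since $\cos\langle\tilde g,g\rangle\le\|\Pi g\|$, every $g$ in the set satisfies $g^{\mathsf T}(I-\mathbb E\Pi)g\le2\varepsilon^2$.

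Let $U$ be spanned by the eigenvectors of $\mathbb E\Pi$ with eigenvalue at least $1/2$. Then $\operatorname{dist}(g,U)\le2\varepsilon$, and $\dim U\le2B$ because $\operatorname{tr}\mathbb E\Pi\le B$. Choose $J$ with $2\varepsilon\le2^{-J}<4\varepsilon$. Apply Lemma 1 with $k=J$, taking $U_j=U$ for $j\le J$ and $U_j=\mathbb R^m$ for $j>J$. It shows that Gaussian sampling in $U$ with $\lceil B/\varepsilon^2\rceil$ queries has error at most $C\varepsilon^2$. ∎
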